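# Total Unimodularity and Linear Decision Rules in Multistage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an a priori guarantee for linear decision rules (LDRs) in multistage linear optimization with fixed recourse and right-hand-side uncertainty, assuming that the recourse and uncertainty coefficients together form a totally unimodular matrix. This class contains single-commodity flow, inventory and project scheduling problems on arbitrary networks. Suppose that the ambiguity set fixes the means, bounds the supports, leaves the dependence unrestricted, and admits marginals whose mean absolute deviations are at least a fraction $\rho$ of their largest possible deviations. Then the best LDR costs no more than the best fully adaptive policy facing deviations $O(\rho^{-1}\log^{14}N)$ times larger. Here $N$ counts constraints, recourse variables and uncertain parameters. The factor does not otherwise depend on the horizon or the numerical data. We obtain corresponding results for robust optimization over a box and, with a recourse condition and an additive error, for lifted LDRs under unbounded marginal moment ambiguity. A factor $\Omega(\log N)$ is necessary, and without total unimodularity the factor can be $\Omega(\sqrt N)$. The proof constructs a martingale of dual prices by extending the localization of electrical flows from graphs to nested families of regular spaces.

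*Key words:* distributionally robust optimization, linear decision rules, total unimodularity, regular matroids

---

## 1. Introduction

Linear decision rules turn a dynamic optimization problem into a single convex program, and since Ben-Tal et al. (2004) they have been the usual way to solve adaptive robust models. Bertsimas, Sim and Zhang (2019) build a general framework for adaptive distributionally robust optimization around them. Their lifted rule also depends on the auxiliary variables of the ambiguity set, and they prove it exact for complete recourse with one recourse variable. Their experiments go well beyond that theorem: the rule does well in appointment scheduling and in multiperiod inventory control, where there are many recourse variables. Both applications can be written with network recourse. This suggests asking whether the combinatorial structure of the recourse matrix limits what a linear rule can lose.

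Most available answers concern exactness. Affine policies are optimal for scalar systems (Bertsimas et al. 2010), under supermodularity conditions (Iancu et al. 2013), and for certain tree networks (Simchi-Levi et al. 2019). Georghiou et al. (2026), Murthy and Padmanabhan (2026) and the preprint arXiv:2612.13389 give further exactness conditions.

Known approximation bounds typically rest on sign conditions. Bertsimas and Goyal (2012) obtain a square-root bound for two-stage problems. El Housni and Goyal (2021) obtain a nearly logarithmic bound for two-stage covering problems with a budget of uncertainty. Thomä et al. (2022) give multistage bounds for piecewise affine policies. We know of no earlier subpolynomial guarantee for all totally unimodular problems, even with two stages.

This paper makes the following contributions.

1. For totally unimodular problems with any number of stages and bounded marginal ambiguity, the optimal LDR is at least as good as the optimal adaptive policy for deviations enlarged by $O(\rho^{-1}\log^{14}N)$ (Theorem 2). When the nominal right-hand side is nonnegative and the first-stage set is a cone, this factor also bounds the ratio of costs.

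2. We obtain a polylogarithmic factor for worst-case cost over a box (Theorem 3). We also obtain one for the lifted rule under marginal moments of order $q$ and unbounded support, given a multistage form of complete recourse and with an additive error proportional to $2^{-q}$ (Theorem 4).

3. Examples show that a logarithmic factor is unavoidable, that total unimodularity cannot be dropped, and that the additive error cannot be dropped for variance information (Proposition 2).

4. The proofs rest on a martingale theorem for row spaces of totally unimodular matrices (Theorem 1). For one period and potentials on a graph, it is a version of Bourgain's (1985) embedding theorem with a larger logarithmic factor. Along the way we extend the theorem of Schild, Rao and Srivastava (2018) on electrical flows to all regular matroids (Theorem 5).

The exponent 14 is not optimized. The results describe how the loss grows with problem size and are not useful numerical certificates for instances of practical size.

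**Notations.** We write $[n]=\{1,\dots,n\}$. Absolute values and inequalities of vectors and matrices are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|R\|_{\rm abs}=\|\,|R|\,\|$, which is a norm on matrices. Constants in $O(\cdot)$ are absolute, and $L=\log_2N$.

## 2. A multistage problem with totally unimodular recourse

A here-and-now decision $x$ is chosen from an arbitrary set $X$. The factors $z_1,\dots,z_n$, measured from their means, are then revealed in order. Recourse variable $y_k$, $k\in[N_2]$, may depend on $z_1,\dots,z_{\tau_k}$, where $0\le\tau_k\le n$. This covers any grouping of the factors into stages. For $\lambda>0$ let

$$
\begin{aligned}
\gamma^\lambda(x)=\inf\ &\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\,d'y(\tilde z)\\
\text{s.t. }&Ax+By(z)\ge b+\lambda Hz\qquad\forall z\in\mathcal W .
\end{aligned}\tag{1}
$$

The infimum is over measurable policies that respect the information constraints and are bounded on compact sets. There are $M$ constraints, $h_i$ is column $i$ of $H$, and $N=M+N_2+n$. The problem of interest is $\gamma=\gamma^1$, and $\lambda$ enlarges its uncertainty. Restricting to affine policies at $\lambda=1$ gives the value $\gamma_L(x)$.

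**Assumption 1.** *The matrix $[B\ H]$ is totally unimodular, and $\mathcal P=\{p\ge0:B'p=d\}$ is nonempty.*

The second condition only excludes recourse directions of unboundedly negative cost. Nothing is assumed about $A$, $b$ or $X$.

**Definition 1.** Let $\sigma>0$ and $\rho\in(0,1]$. An ambiguity set $\mathbb F$ is *$\rho$-marginal* if:

- its members have mean zero and are supported on $\mathcal W\subseteq\prod_i[-\sigma_i,\sigma_i]$;
- there are distributions $\nu_i$ with $\mathbb E_{\nu_i}|\tilde z_i|\ge\rho\sigma_i$ such that $\mathbb F$ contains every joint distribution with marginals $\nu_1,\dots,\nu_n$.

The set of all mean-zero distributions on the box has $\rho=1$. If we add upper bounds $s_i\in(0,\sigma_i]$ on the standard deviations or mean absolute deviations, we may take $\rho=\min_i s_i/\sigma_i$.

### Reformulation of the LDR approximation

Let $Y_i=\{y:y_k=0\text{ whenever }\tau_k<i\}$. An LDR has the form $y^0+\sum_iy^iz_i$ with $y^i\in Y_i$, and its expected cost is $d'y^0$. The best LDR that is feasible on the whole box has cost

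$$
\phi(x,\sigma)=\min\Big\{d'y^0:\ Ax+By^0\ge b+\sum_i\sigma_i|By^i-h_i|,\ \ y^i\in Y_i\Big\}.\tag{2}
$$

**Proposition 1.** *If $\mathcal P\neq\emptyset$, then*

$$
\phi(x,\sigma)=\sup_{p\in\mathcal P}\Big\{p'(b-Ax)+\sum_i\sigma_im_i(p)\Big\},\tag{3}
$$

*where*

$$
m_i(p)=\min_{y\in Y_i}p'|By-h_i|=\max\{h_i'\delta:\ |\delta|\le p,\ (B'\delta)_k=0\text{ whenever }\tau_k\ge i\}.
$$

*Proof.* Problem (2) is a linear program, and (3) is its Lagrangian dual. The dual is feasible, so the values agree, possibly at $+\infty$. The two expressions for $m_i(p)$ are also a dual pair. □

Formula (3) shows where conservatism enters. The LDR pays for a separate worst perturbation of the prices for each factor. A distribution can justify these charges if one nonanticipative price process realizes a substantial part of all of them.

## 3. Guarantees for the LDR approximation

A subspace $V\subseteq\mathbb R^E$ is *regular* if it is the row space of a totally unimodular matrix. We use the following standard facts (Tutte 1965, Truemper 1992).

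- A subspace $V$ is regular exactly when every $v\in V$ is a nonnegative combination of vectors $\chi\in V\cap\{0,\pm1\}^E$ such that $\chi_jv_j>0$ whenever $\chi_j\ne0$. We call this a *conformal decomposition*.
- Regularity is preserved by orthogonal complements and by negating, duplicating, projecting out, or forcing to zero a coordinate.

A *release chain* in $V$ is a sequence of spaces $V_t=\{v\in V:v_j=0\ \forall j\notin R_t\}$ with increasing sets $R_t\subseteq E$. The coordinates in $R_t$ are *released* at time $t$.

**Theorem 1.** *Let $V_1\subseteq\dots\subseteq V_n$ be a release chain in a regular space $V\subseteq\mathbb R^E$, and let $N\ge\max\{|E|,n,2\}$. Fix capacities $u\in[0,\infty]^E$ and coordinates $i_1,\dots,i_n$ such that*

$$m_t=\sup\{v_{i_t}:v\in V_t,\ |v|\le u\}$$

*is finite for every $t$. Then there is a martingale $X_0=0,X_1,\dots,X_n$, with the same law as its negative, such that*

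$$
X_t\in V_t,\qquad |X_t|\le u,\qquad \mathbb E|X_t(i_t)|\ge m_t/\Lambda\qquad\forall t\in[n],
$$

*where $\Lambda=C\log_2^{14}N$ for an absolute constant $C\ge1$.*

The proof is in Section 4. We first derive the consequences.

**Lemma 1.** *Under Assumption 1, for each $p\in\mathcal P$ there are a filtration, adapted signs $\tilde s_1,\dots,\tilde s_n$, each uniform on $\{\pm1\}$, and a bounded random vector $\tilde p\ge0$ with mean $p$, such that*

$$\mathbb E(\tilde s_i\,h_i'\tilde p)\ge m_i(p)/\Lambda.\tag{4}$$

*Moreover, suppose $\tilde z$ is bounded and adapted, $\tilde y$ is bounded, $\tilde y_k$ is known at time $\tau_k$, and $Ax+B\tilde y\ge b+H\tilde z$ almost surely. Then*

$$
\mathbb E\,d'\tilde y\ge p'(b-Ax)+\sum_i\mathbb E(\tilde z_i\,h_i'\tilde p).\tag{5}
$$

*This remains true if the filtration is enlarged by independent randomization.*

*Proof.* Apply Theorem 1 to $V=\{(\delta,B'\delta,H'\delta):\delta\in\mathbb R^M\}$, the row space of $[I\ B\ H]$. The first block has capacities $p$, and the other capacities are infinite. Release $(B'\delta)_k$ at time $\tau_k+1$ and everything else at time 1. The target coordinate at time $i$ is $h_i'\delta$, so $m_i=m_i(p)$.

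Let $\delta_t$ be the first block of $X_t$ and put $\tilde p=p+\delta_n\ge0$. Let $\tilde s_i$ be the sign of $h_i'\delta_i$, with ties broken by an independent fair coin. Symmetry makes $\tilde s_i$ uniform, and the martingale property gives (4).

Since $(B'\delta_{\tau_k})_k=0$, the conditional mean of $(B'\tilde p)_k$ at time $\tau_k$ is $d_k$. Hence $\mathbb E\,d'\tilde y=\mathbb E\,\tilde p'B\tilde y$, and (5) follows from $\tilde p\ge0$. □

**Theorem 2.** *Suppose Assumption 1 holds and $\mathbb F$ is $\rho$-marginal. With $\lambda=2\Lambda/\rho$,*

$$\gamma(x)\le\gamma_L(x)\le\gamma^\lambda(x)\qquad\forall x.$$

*If also $b\ge0$ and $X$ is a cone, then for every first-stage cost $c$,*

$$\inf_{x\in X}\{c'x+\gamma_L(x)\}\le\lambda\inf_{x\in X}\{c'x+\gamma(x)\}.$$

*Proof.* Clearly $\gamma(x)\le\gamma_L(x)\le\phi(x,\sigma)$. Fix $p\in\mathcal P$ and use Lemma 1. With fresh randomization, draw $\tilde z_i$ from the upper half of the quantiles of $\nu_i$ if $\tilde s_i=1$, and from the lower half otherwise. Then $\tilde z_i$ has law $\nu_i$, so the joint law belongs to $\mathbb F$.

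Let $F_i^{-1}$ be the quantile function of $\nu_i$. The function $\theta\mapsto\int_\theta^1F_i^{-1}$ is concave, vanishes at 0 and 1, and has maximum $\mathbb E|\tilde z_i|/2$. The mean $a_i$ of the upper half therefore satisfies $a_i\ge\rho\sigma_i/2$. The lower half has mean $-a_i$. Thus

$$\mathbb E(\lambda\tilde z_i\,h_i'\tilde p)=\lambda a_i\,\mathbb E(\tilde s_i\,h_i'\tilde p)\ge\sigma_im_i(p).$$

By (5), applied to $\lambda\tilde z$, every feasible policy in (1) costs at least $p'(b-Ax)+\sum_i\sigma_im_i(p)$. Taking the supremum over $p$ gives $\gamma^\lambda(x)\ge\phi(x,\sigma)$.

If $b\ge0$, multiplying a feasible solution by $\lambda\ge1$ shows that $\gamma^\lambda(\lambda x)\le\lambda\gamma(x)$. This proves the last claim. □

**Remarks.** No recourse condition is needed. In particular, if some adaptive policy is feasible for the enlarged uncertainty, then some LDR is feasible for the original uncertainty. The guarantee extends to every policy class containing the LDRs, including the lifted rules of Bertsimas, Sim and Zhang (2019).

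### Worst-case cost

**Theorem 3.** *Under Assumption 1, replace the objective in (1) by the worst-case cost over $\mathcal W=\prod_i[-\sigma_i,\sigma_i]$. For every $x$, the optimal LDR value at $\lambda=1$ is at most the optimal adaptive value at $\lambda=1+2\Lambda$.*

*Proof.* The LDR problem is (2) with $\sum_i\sigma_i|d'y^i|$ added to the objective. For $p\in\mathcal P$ we have $|d'y^i|\le p'|By^i-h_i|+|h_i'p|$. By the duality in Proposition 1, the LDR value is at most

$$\sup_{p\in\mathcal P}\Big\{p'(b-Ax)+\sum_i\sigma_i\big(|h_i'p|+2m_i(p)\big)\Big\}.$$

Now apply (4) and (5) with $\tilde z_i=\sigma_i(\operatorname{sign}(h_i'p)+2\Lambda\tilde s_i)$, which lies in the enlarged box. □

### Unbounded support and the lifted rule

Let $q>1$, $\mathcal W=\mathbb R^n$ and

$$\mathbb F=\{\mathbb P:\ \mathbb E_{\mathbb P}\tilde z=0,\ \ \mathbb E_{\mathbb P}|\tilde z_i|^q\le\sigma_i^q\ \ \forall i\}.$$

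An ordinary LDR may now be infeasible. The lifted rule introduces auxiliary variables $\eta_i\ge|z_i|^q$ with $\mathbb E\tilde\eta_i\le\sigma_i^q$, and lets $y_k$ be affine in $(z_i,\eta_i)_{i\le\tau_k}$. Denote its optimal value by $\gamma_E(x)$.

**Theorem 4.** *Suppose Assumption 1 holds. Suppose also that for each $i$ there is $r^i\in Y_i$ with $Br^i\ge0$ and $(Br^i)_j\ge1$ in every row $j$ where $h_i$, or a column $k$ of $B$ with $\tau_k\ge i$, is nonzero. Then*

$$\gamma(x)\le\gamma_E(x)\le\gamma^{2\Lambda}(x)+2^{1-q}\sum_i\sigma_i\,d'r^i.$$

For two stages, complete recourse supplies the vectors $r^i$.

*Proof.* Substituting $\eta_i=|z_i|^q$ gives the first inequality. The law of $(\sigma_i\tilde s_i)_i$ belongs to $\mathbb F$, so Lemma 1 and (3) give $\phi(x,2\sigma)\le\gamma^{2\Lambda}(x)$. Assume this is finite, and take an optimal solution $(y^0,\dots,y^n)$ for $\phi(x,2\sigma)$.

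We may assume $|By^i-h_i|\le\mathbf 1$. Indeed, $(h_i-By^i,y^i,-e_i)$ lies in the regular space $\ker[I\ B\ H]$. In its conformal decomposition, keep only the terms that are nonzero in the last block. Their weights sum to one, and no absolute value increases.

It follows that $Br^i\ge|By^i-h_i|$. Since $|z_i|\le2\sigma_i+(2\sigma_i)^{1-q}\eta_i$, the rule

$$y^0+\sum_i\big(y^iz_i+(2\sigma_i)^{1-q}r^i\eta_i\big)$$

is feasible. Finally $d'r^i=p'Br^i\ge0$ for $p\in\mathcal P$, which gives the stated bound on its expected cost. □

### Limits of the guarantee

**Proposition 2.** *There are two-stage instances with the following properties.*

1. *Assumption 1 holds, $\rho=1$, and $\gamma_L\le\gamma^\lambda$ requires $\lambda=\Omega(\log N)$.*
2. *The matrix $[B\ H]$ has entries in $\{0,\pm1\}$, $\rho=1$, and $\gamma_L\le\gamma^\lambda$ requires $\lambda=\Omega(\sqrt N)$.*
3. *The assumptions of Theorem 4 hold with $q=2$, and $\gamma_E\le\gamma^\lambda$ requires $\lambda=\Omega(\sqrt N)$.*

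*Proof.* In the first two parts, $\mathbb F$ consists of all mean-zero distributions on $[-1,1]^n$.

(1) We adapt the expander example of Linial et al. (1995). Take a cubic expander on $K$ vertices, with uncapacitated unit-cost arcs in both directions. For each pair of vertices, one factor prescribes a signed shipment between them.

Nonnegativity of an affine flow forces $y^0\ge\sum_i|y^i|$. Hence $\gamma_L$ is at least the sum of all pairwise distances, which is $\Omega(K^2\log K)$. On the other hand, each net demand is at most $\lambda K$ in absolute value. By expansion, a 1-Lipschitz potential with median zero has $\ell_1$ norm $O(K)$. Flow duality gives $\gamma^\lambda=O(\lambda K^2)$.

(2) Minimize $\mathbf 1'y$ subject to $y\ge\pm Fz$, where $F$ is an $n\times n$ Hadamard matrix. An affine solution has $y^0\ge n\mathbf 1$, so $\gamma_L\ge n^2$. The policy $\lambda|Fz|$ costs at most $\lambda n^{3/2}$.

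(3) Let $n=1$ and $\sigma_1=1$. Minimize $\sum_{k\in[K]}2^ky_k$ subject to $y_k\ge z-2^k$ and $y_k\ge0$. The recourse cost is at most $2z^2$, so $\gamma^\lambda\le2\lambda^2$.

A lifted rule has the same expectation under all laws with $\mathbb E\tilde z=0$ and $\mathbb E\tilde\eta=1$. For component $k$, use the two-point law with mean zero and variance one that puts mass $1/(1+4^{k+1})$ at $2^{k+1}$. It gives $\mathbb Ey_k\ge2^{-k}/5$. Hence $\gamma_E\ge K/5$. □

## 4. Construction of the price martingale

The *tension space* of a directed graph consists of the differences of vertex potentials along its edges. Its orthogonal complement is the *circulation space*. A space is *basic* if it is a tension space, a circulation space, or a regular space representing the ten-element matroid $R_{10}$.

**Definition 2.** A *tree model* of a regular space $V\subseteq\mathbb R^E$ is a tree whose nodes $\alpha$ carry sets $E_\alpha\subseteq E$ such that:

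- every coordinate belongs to exactly one node or to exactly two adjacent nodes;
- the projection $V^\alpha$ of $V$ on $E_\alpha$ is basic, and $V=\{v:v|_{E_\alpha}\in V^\alpha\ \forall\alpha\}$;
- the *interface* shared by adjacent nodes is empty, a single coordinate, or a triple with $v_a+v_b+v_c=0$ on $V$.

The next two results are proved in Appendices A and C.

**Lemma 2.** *Every regular space on $N$ coordinates is a coordinate projection of a regular space that has a tree model with $O(N)$ nodes and coordinates.*

**Theorem 5.** *Let $V$ be a regular space on at most $N$ coordinates, where $N\ge2$, and let $D$ be a positive diagonal matrix.*

*(a) The orthogonal projection $P$ onto $DV$ satisfies $\|P\|_{\rm abs}=O(L^3)$.*

*(b) Suppose $V$ has a tree model with at most $N$ nodes. Let $V_0\subseteq\dots\subseteq V_K$ be a release chain, and let $P_k$ project onto $DV_k$. Let $\xi>0$, and suppose the ratios between entries of $\xi$, and between diagonal entries of $D$, are $N^{O(1)}$. Then there are vectors $e^k\ge0$ such that*

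$$
|(I-P_{k-1})f|\le e^k\quad\text{for all }f\in DV_k\text{ with }|f|\le\xi,
\qquad \sum_k\|e^k\|^2=O(L^{16})\|\xi\|^2 .
$$

*Proof of Theorem 1.* By Lemma 2 we may assume that $V$ has a tree model. The added coordinates have infinite capacity and are released at time 1, and $N$ grows by a constant factor. Put $V_0=\{0\}$, and $V_t=V_n$ for $t>n$.

*Step 1: one scale.* Suppose first that $1/(2N)\le u_j\le1$ for all $j$. Suppose also that for each $t$ in a nonempty set $\mathcal T\subseteq[n]$ there is $v^t\in V_t$ with $|v^t|\le u$ and $v^t_{i_t}\ge1/2$. We show that there are matrices $C_s\succeq0$, with range in $V_s$, such that

$$
\sum_{s\in[n]}C_s(j,j)\le u_j^2\quad\forall j,
\qquad \sum_{s\le t}C_s(i_t,i_t)=\Omega(L^{-26})\quad\forall t\in\mathcal T.\tag{6}
$$

Let $\kappa$ be the largest attainable minimum of the second sums, subject to the first inequalities. Slater's condition holds. By duality there are a probability vector $a$ on $\mathcal T$ and weights $w\ge0$ with $\sum_jw_ju_j^2=\kappa$ and

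$$
\sum_{t\in\mathcal T,\ t\ge s}a_tv_{i_t}^2\le\sum_jw_jv_j^2\qquad\forall v\in V_s,\ s\in[n].\tag{7}
$$

Substituting some $v^t$ with $a_t>0$ shows that $\kappa>0$. Discard indices with $a_t=0$, and increase each $w_j$ by $\kappa/(Nu_j^2)$. Put $D=\operatorname{diag}(\sqrt w)$ and $\xi=Du$. Then (7) still holds, $\|\xi\|^2\le2\kappa$, and the ratio conditions of Theorem 5(b) are met.

Let $P_s$ project onto $DV_s$. Define

$$(T_sf)_t=\sqrt{a_t}\,(D^{-1}P_sf)_{i_t},\qquad t\in\mathcal T,\ t\ge s .$$

By (7), $\|T_s\|\le1$. We claim that

$$\|T_s\|_{\rm abs}=O(L^4).\tag{8}$$

For real $\theta\neq0$, the space $\{(f,\theta T_sf):f\in DV_s\}$ is a diagonal scaling of a regular space, since its new coordinates are multiples of old ones. An off-diagonal block of its orthogonal projection is

$$
\theta T_s(I+\theta^2T_s'T_s)^{-1}=\sum_{l\ge0}(-1)^l\theta^{2l+1}T_s(T_s'T_s)^l,\qquad|\theta|\le\tfrac12 .
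$$

By Theorem 5(a), this block has absolute norm $O(L^3)$. The terms of degree above $\lceil L\rceil$ contribute at most $1/N$ in spectral norm, and hence at most 1 in absolute norm. The remaining polynomial is therefore $O(L^3)$ on $[-\frac12,\frac12]$, and its derivative at zero is $T_s$.

Bernstein's inequality states that $|g'(0)|\le2\deg(g)\max_{[-1/2,1/2]}|g|$ for a real polynomial $g$. Applying it after a linear functional that norms $T_s$ proves (8).

Next we split time dyadically, as in the Rademacher–Menshov inequality. For each $0\le h\le L$, apply Theorem 5(b) to the subchain indexed by multiples of $2^{h+1}$. Write $e^{h,\alpha}$ for the bound belonging to the step from $\alpha$ to $\alpha+2^{h+1}$.

The binary expansion of $t$ partitions $(0,t]$ into intervals $(\alpha,\beta]$, at most one for each $h$. Here $\alpha$ is a multiple of $2^{h+1}$ and $\beta=\alpha+2^h\le t<\alpha+2^{h+1}$. For $f=Dv^t$, summing over these intervals gives

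$$f=\sum(P_\beta-P_\alpha)f=\sum P_\beta(I-P_\alpha)f .$$

Consequently $\sqrt{a_t}/2\le\sum(|T_\beta|e^{h,\alpha})_t$. Square, apply Cauchy–Schwarz, and sum over $t$:

$$
\frac14\le O(L)\sum_h\sum_\alpha\|T_{\alpha+2^h}\|_{\rm abs}^2\,\|e^{h,\alpha}\|^2\le O(L^{26})\,\kappa .
$$

This proves (6).

*Step 2: all scales.* For each integer power $r$ of two, let $\mathcal T_r=\{t:r\le m_t<2r\}$ and $Z_r=\{j:u_j<r/(2N)\}$. For $t\in\mathcal T_r$, take $v\in V_t$ with $|v|\le u$ and $v_{i_t}=r$.

In a conformal decomposition of $v$, the terms through $i_t$ have total weight $r$. Those meeting $Z_r$ have total weight at most $r/2$. Keep the terms through $i_t$ that avoid $Z_r$. Their sum vanishes on $Z_r$, is bounded by $\min\{u_j,r\}$ in coordinate $j$, and is at least $r/2$ at $i_t$.

Apply Step 1 after dividing by $r$. The coordinates in $Z_r$ are never released, so their capacities are irrelevant. Rescale the resulting matrices and add them over the finitely many nonempty $\mathcal T_r$. Since

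$$\sum_{r\le2Nu_j}\min\{u_j,r\}^2=O(L)u_j^2,$$

we obtain matrices $C_s\succeq0$, with range in $V_s$, such that

$$\sum_sC_s(j,j)=O(L)u_j^2,\qquad\sum_{s\le t}C_s(i_t,i_t)=\Omega(L^{-26})m_t^2 .$$

*Step 3: stopping.* Run a Brownian motion with covariance rate $C_s$ during $[s-1,s]$, multiplied by a sufficiently small constant times $1/L$. Stop it when a coordinate with $0<u_j<\infty$ first reaches $\pm u_j$. Coordinates of capacity zero vanish identically.

By the Gaussian maximal inequality and a union bound, stopping occurs with probability at most $1/4$. If the unstopped target at time $t$ has standard deviation $\varsigma$, Cauchy–Schwarz shows that the stopped target has expected absolute value at least $(\sqrt{2/\pi}-\frac12)\varsigma$. Here $\varsigma=\Omega(m_t/L^{14})$. The stopped process, observed at integer times, is the required symmetric martingale. □

## 5. Applications in appointment scheduling and inventory control

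In appointment scheduling, waiting times satisfy $y_{i+1}-y_i\ge\mu_i+z_i-x_i$ and $y\ge0$. Each row of $B$ is a unit vector or the difference of two unit vectors, and each column of $H$ is a unit vector. Hence $[B\ H]$ is totally unimodular. The same holds for precedence constraints on any project network with a separate factor for each duration. Start times may be committed at different stages.

For inventory control, consider a single commodity on a time-expanded network. Arcs represent orders, storage, backlog and transshipment, with arbitrary deterministic lead times and capacities. The conservation constraints form an incidence matrix. Giving each uncertain demand, supply or arc capacity its own factor adds unit columns, and writing equalities as pairs of inequalities preserves total unimodularity.

Theorems 2 and 3 therefore apply to both families, on every network and for every horizon. First-stage decisions may be integer and may enter through an arbitrary matrix $A$.

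Two features of the inventory study of Bertsimas, Sim and Zhang (2019) fall outside our assumptions. A general moving-average demand process does not give a totally unimodular $[B\ H]$, and partial cross moments restrict the dependence between factors.

## 6. Future work

For $\rho=1$, the best factor lies between $\Omega(\log N)$ and $O(\log^{14}N)$, and its exact order is open. It would also be useful to know whether matrices with bounded subdeterminants admit a similar guarantee. Finally, Lemma 1 uses the freedom to correlate the factors. An extension to partial cross moment ambiguity would need a price martingale whose signs also satisfy prescribed covariance bounds.

## A. Tree models

We use Seymour's (1980) decomposition theorem in the following subspace form. It follows from the matroid statement because a regular matroid determines its regular space up to coordinate signs (see Truemper 1992).

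> If a regular space $V\subseteq\mathbb R^E$ is not basic, there are regular spaces $V^1\subseteq\mathbb R^{E_1}$ and $V^2\subseteq\mathbb R^{E_2}$ with $|E_1|,|E_2|<|E|$ and the following properties. With $T=E_1\cap E_2$, we have $E=(E_1\cup E_2)\setminus T$, and $V$ is the projection on $E$ of the *glued space* $\{v:v|_{E_1}\in V^1,\ v|_{E_2}\in V^2\}$. The set $T$ is empty, or one coordinate on which neither space vanishes, or a triple on which both spaces project onto the plane $v_a+v_b+v_c=0$.

Tree versions of this theorem appear in Dinitz and Kortsarz (2014) and Aprile and Fiorini (2022). We derive the version needed here.

*Proof of Lemma 2.* Call a nonzero $\{0,\pm1\}$ vector on an interface a *pattern*, requiring zero sum in the case of a triple.

Gluing preserves regularity. At most two patterns conform to a given interface vector, and they are linearly independent. Conformal decompositions on the two sides therefore give each pattern the same total weight, so their terms can be paired. Terms that vanish on the interface are extended by zero.

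We argue by induction on $|E|$, maintaining that each coordinate of $E$ belongs to only one node. A basic space needs one node. Otherwise take models for $V^1$ and $V^2$. If $T$ is empty, join any node of one to any node of the other. If $|T|=1$, join the two nodes containing $T$.

Suppose $T=\{a,b,c\}$, and work in either model. Say that a set of coordinates *carries* a linear functional if the functional equals one of them up to sign. We find a node carrying $a,b,c$.

Consider a tree edge. We first observe that a nonzero coordinate functional which is a linear function of each side separately is carried by the interface. Indeed, a vector vanishing on the interface splits into vectors supported on the two sides, so the functional depends only on the interface. Every attainable pattern is attained by a $\{0,\pm1\}$ vector, so the functional takes values in $\{0,\pm1\}$ on these patterns. If the attainable interface values form a line, the observation follows. If they form a plane, the functional's values on $(1,-1,0)$, $(0,1,-1)$ and $(-1,0,1)$ sum to zero. They are thus a permutation of $(1,-1,0)$, and the functional is a signed interface coordinate.

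Two of $a,b,c$ lie on the same side of the edge, and they determine the third. By the observation, that side carries all three. Orient every tree edge toward such a side, and take a sink. If one of $a,b,c$ lies beyond an edge at the sink, both sides of that edge carry it, and so does the interface. Thus the sink carries all three.

This node is not $R_{10}$, in which any three coordinates are independent. Tension and circulation spaces are closed under adding signed duplicates, by adding parallel edges or subdividing edges. Add fresh copies of $a,b,c$ to the sink in each model and join the sinks along these copies. The old copies in the two models remain distinct coordinates.

In every case, the two sides attain the same interface values. Each node space is therefore still the projection of the whole space.

A split replaces size $N$ by sizes $N_1,N_2<N$ with $N_1+N_2\le N+6$. Induction gives at most $64\max\{1,N-6\}$ nodes, and each split adds $O(1)$ coordinates. □

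## B. Release chains in graphs

**Lemma 3.** *Let $V_0\subseteq\dots\subseteq V_K$ be a release chain in a tension or circulation space with $N^{O(1)}$ coordinates. Let $u>0$ have entry ratios $N^{O(1)}$. Then there are $u^k\ge0$ with $\sum_ku^k\le O(L^4)u$ such that every $f\in V_k$ with $|f|\le u$ has some $f'\in V_{k-1}$ with $|f-f'|\le u^k$.*

The proof uses the random ball cutting of Bartal (1996), charged to the smaller side as in the dynamic decompositions of Chechik and Zhang (2020). The passage from lengths to capacities follows the minimax idea of Räcke (2008).

*Proof.* Consider graphs $G_0,\dots,G_K$ on one edge set, where $G_{k-1}$ arises from $G_k$ by identifying vertices. Let $\mathcal U_k$ be their tension spaces. For edge lengths $\ell>0$ with ratios $N^{O(1)}$, we construct matrices $S_k$ satisfying

$$
(I-S_k)\,\mathcal U_k\subseteq\mathcal U_{k-1},\qquad\sum_k|S_k|\ell\le O(L^4)\ell .\tag{9}
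$$

Let $\Omega$ be the set of nonisolated vertices of $G_K$. Let $d_k$ be the shortest-path pseudometric of $G_k$ on $\Omega$, ignoring directions.

*Partitions at scale $r$.* Start with the single cluster $\Omega$ and process $k=0,\dots,K$. While a cluster contains two points at $d_k$-distance greater than $r$, choose one whose ball of radius $r/2$ contains at most half the cluster. Split off the part of the cluster within a random radius $\varrho$ of that point. The radius has density proportional to $e^{-\theta s}$ on $[0,r/2)$, where $\theta=2\ln(|\Omega|+1)/r$.

The partitions refine with $k$. After step $k$, clusters have $d_k$-diameter at most $r$ and never separate points identified in $G_k$. There are at most $|\Omega|$ splits, and each point is split off at most $\log_2|\Omega|$ times.

The density of $\varrho$ at $s\in[0,r/2)$ equals $\theta(\Pr(\varrho\ge s)+1/|\Omega|)$. Conditional on the past, a split therefore separates the ends of an edge $e$ with probability at most

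$$\theta\ell_e\big(\Pr(\text{an end of }e\text{ is split off})+1/|\Omega|\big).$$

Summing over the splits shows that the ends of $e$ are ever separated with probability $O(L^2)\ell_e/r$.

Assign centers backward in time. Each final cluster chooses one of its points, and each earlier cluster inherits the center of a largest subcluster. Let $\pi_r^k(v)$ be the center of the cluster containing $v$. It changes only when that cluster at least halves in size, and hence $O(L)$ times.

Use $O(L)$ dyadic scales, from one below $\min_e\ell_e$ to one above $\sum_e\ell_e$. At the top scale, use the connected components of $G_k$ as clusters instead, with the same rule for centers.

*The matrices.* For a tension $f=\nabla\varphi\in\mathcal U_k$, define $\Delta_r^k(v,v')=\varphi(v)-\varphi(v')$ if $d_k(v,v')\le3r$, and zero otherwise. Expressing it along a fixed shortest path makes it a linear form in $f$ whose absolute coefficients have total $\ell$-weight at most $3r$. For $j\in\{k-1,k\}$ put

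$$\varphi^j(v)=\sum_r\Delta_r^k\big(\pi_r^j(v),\pi_{2r}^j(v)\big),$$

where the sum omits the top scale. For $j=k$ the sum telescopes, giving $\nabla\varphi^k=f$. The function $\varphi^{k-1}$ is constant on points identified in $G_{k-1}$. Thus the map $f\mapsto\nabla(\varphi^k-\varphi^{k-1})$ satisfies the inclusion in (9). Let $S_k$ be its expectation.

Scale $r$ contributes to row $e$ only if the ends of $e$ are eventually separated at scale $r$ or $2r$. Even then it contributes only at the $O(L)$ steps where one of the four relevant centers changes. Each contribution has $\ell$-weight at most $12r$. The expected total is $O(L^3)\ell_e$ per scale, which proves (9).

*Tension chains.* Let $G_k$ identify the ends of all edges not yet released at time $k$, so that $V_k=\mathcal U_k$. Take $\ell=u$, $u^k=|S_k|u$ and $f'=f-S_kf$.

*Circulation chains.* The inclusion in (9) implies $(I-S_k')\,\mathcal U_{k-1}^\perp\subseteq\mathcal U_k^\perp$. Let $m$ be the number of edges. For any $\ell\ge0$ with $u'\ell=1$, apply (9) to the lengths $\ell_e+1/(mu_e)$. This gives matrices with $\sum_ku'|S_k|\ell=O(L^4)$.

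This expression is convex in the matrices and linear in $\ell$, which ranges over a compact simplex. The inclusions are affine constraints. By the minimax theorem, one family satisfies the inclusions and $\sum_k|S_k|'u\le O(L^4)u$.

Finally, detach the head of each unreleased edge and make it a new leaf. This forces the flow on that edge to be zero, and releasing the edge identifies two vertices. A circulation release chain is thus a chain of spaces $\mathcal U_k^\perp$ read in reverse order. The transposed matrices give the result. □

## C. Localization in regular spaces

We use the following theorem of Schild, Rao and Srivastava (2018).

> For a graph on $m$ vertices with arbitrary positive conductances $\omega$, the orthogonal projection $\Pi$ onto $\operatorname{diag}(\sqrt\omega)$ times its tension space satisfies $\|\Pi\|_{\rm abs}=O(\log^2m)$.

Loops, parallel edges and multiple components do not affect this bound. Passing to $I-\Pi$ covers circulation spaces, and spaces on at most ten coordinates have a constant bound. Thus the bound $O(L^2)$ holds for every positive scaling of a basic space, also after forcing coordinates to zero.

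*Proof of Theorem 5.* Suppose first that $V$ has a tree model. We prove (a) for every member of a release chain, together with (b), by induction on the tree. Throughout, $L$ refers to the original size.

Choose a node $o$ whose removal leaves subtrees with at most half the nodes each. These subtrees, including their interface coordinates, are the *branches*. Each coordinate belonging only to $o$ forms a further, trivial branch, with space $\mathbb R$ and with itself as interface. The branches partition $E$, and their interfaces partition $E_o$.

A nontrivial branch $S$ inherits a tree model for the projection $V^S$ of $V$. Indeed, any vector satisfying its node constraints extends across the interface, because every node space is a projection of $V$.

Let $V^S_k$ be the branch space with its unreleased coordinates forced to zero. Let $Q_k$ project onto $D\bigoplus_SV_k^S$. Then

$$I-P_k=(I-Q_k)+(Q_k-P_k).\tag{10}$$

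The first term is block diagonal and is handled by induction. We bound the second.

*Replacing a branch by weights on its interface.* For $a\in E_o$, let $\psi_{a,k}$ be column $a$ of $Q_kD^{-1}$, and put $G_k(a)=\|\psi_{a,k}\|^2$. The vector $\psi_{a,k}$ is supported on the branch $S$ containing $a$. We have $G_k(a)=0$ exactly when $v_a$ vanishes on $V_k^S$. Otherwise

$$1/G_k(a)=\min\{\|Dv\|^2:v\in V_k^S,\ v_a=1\}.$$

A conformal decomposition supplies a $\{0,\pm1\}$ candidate for this minimum. Positive values of $G_k(a)$ therefore lie between $1/\sum_jD_{jj}^2$ and $1/\min_jD_{jj}^2$. Also, $G_k(a)$ is nondecreasing in $k$.

Fix $k$, and let $Z_S$ be the set of interface values of $V_k^S$. For $\zeta\in Z_S$, let $\mathcal E(\zeta)$ be the minimum of $\|Dv\|^2$ over its extensions in $V_k^S$. We claim that

$$
\mathcal E(\zeta)=\sum_{a:\,G_k(a)>0}\omega_a\zeta_a^2,\qquad0<\omega_a\le1/G_k(a),\tag{11}
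$$

where $a$ ranges over the interface of $S$.

If $\dim Z_S\le1$, this is immediate, since a nonzero $Z_S$ is spanned by a pattern. If $Z_S$ is the plane $\zeta_1+\zeta_2+\zeta_3=0$, every quadratic form on it has a unique expression $\sum_a\omega_a\zeta_a^2$. Decompose an optimal extension of $(2,-1,-1)$ conformally and group its terms by interface pattern. All cross products are nonnegative, and the groups for $(1,-1,0)$ and $(1,0,-1)$ overlap in coordinate 1. Hence

$$2\omega_1=\mathcal E(2,-1,-1)-\mathcal E(1,-1,0)-\mathcal E(1,0,-1)>0.$$

The other two weights are symmetric. Minimizing $\mathcal E$ subject to $\zeta_a=1$ gives the upper bound in (11).

Let $V^o_k=\{\zeta\in V^o:\zeta_a=0\text{ whenever }G_k(a)=0\}$. The description of $Z_S$ in each dimension shows that $V_k^o=V^o\cap\prod_SZ_S$. In what follows we omit coordinates with $G_k(a)=0$ and write $\sqrt\omega\,\zeta$ for the entrywise product.

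Define $J_k$ to send $\sqrt\omega\,\zeta$, for $\zeta\in\prod_SZ_S$, to $D$ times its minimum-energy extension. Let $J_k$ vanish on the orthogonal complement. By (11), it is a block-diagonal partial isometry with blocks of rank at most two. Each block has Frobenius norm at most $\sqrt2$, so $\|J_k\|_{\rm abs}\le\sqrt2$.

Minimum-energy extensions are orthogonal to the branch vectors that vanish on the interfaces, and all of the latter belong to $DV_k$. If $\Pi_k$ projects onto $\sqrt\omega\,V_k^o$, it follows that

$$Q_k-P_k=J_k(I-\Pi_k)J_k'.\tag{12}$$

*Part (a).* The absolute norm of (12) is $O(L^2)$. A trivial branch contributes at most 1 to the first term of (10), and the recursion has depth $O(L)$. This proves (a) for spaces with a tree model.

For a general regular space, use Lemma 2 and let the weights of the added coordinates tend to zero. The principal block of the projection on the original coordinates converges to $P$.

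*Part (b).* For $a$ in the interface of $S$, put $\bar\xi_a=\|\xi|_S\|$, so that $\|\bar\xi\|^2\le3\|\xi\|^2$. Take $f\in DV_k$ with $|f|\le\xi$, and set

$$\zeta_a=\psi_{a,k}'f,\qquad\zeta_a^-=\psi_{a,k-1}'f .$$

These are the interface values of $D^{-1}f$ and $D^{-1}Q_{k-1}f$. In particular, $\zeta\in V^o$. Because the projections $Q_k$ are nested,

$$
|\zeta_a|\le\bar\xi_a\sqrt{G_k(a)},\qquad
|\zeta_a^-|\le\bar\xi_a\sqrt{G_{k-1}(a)},\qquad
|\zeta_a-\zeta_a^-|\le\bar\xi_a\sqrt{G_k(a)-G_{k-1}(a)}.\tag{13}
$$

Split each coordinate $a$ of $V^o$ into a sum of parts $(a,l)$. The index $l$ runs over $O(L)$ consecutive integers covering all possible values of $\lfloor\log_4G_k(a)\rfloor$. Give part $(a,l)$ capacity $u_{a,l}=2^{l+1}\bar\xi_a$, and release it once $G_k(a)\ge4^l$.

For tensions this operation subdivides edges, and for circulations it creates parallel edges. Lemma 3 therefore provides vectors $u^k$ for the split space. For $R_{10}$, the split space has $O(L)$ coordinates and changes at only $O(L)$ steps. There the same conclusion holds with $u^k=u$ at those steps and $u^k=0$ otherwise.

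Call $a$ *quiet* at step $k$ if $G_{k-1}(a)>0$ and no new part of $a$ is released. Lift $\zeta$ to the split space as follows:

- If $a$ is quiet, place $\zeta_a$ in its highest released part.
- If new parts are released, place $\zeta_a^-$ in the previous highest part and $\zeta_a-\zeta_a^-$ in the new highest part. If there was no previous part, then $\zeta_a^-=0$.

All other parts are zero. By (13), the lift respects the capacities. Approximate it by a vector of step $k-1$, as in Lemma 3, and add up the parts. This gives $\zeta'\in V_{k-1}^o$ such that, whenever $G_{k-1}(a)>0$,

$$
\frac{|\zeta_a^--\zeta'_a|}{\sqrt{G_{k-1}(a)}}\le g_a^k:=\sum_l2^{-l}u^k_{a,l}
+\mathbf 1\{a\text{ quiet}\}\,\bar\xi_a\sqrt{\frac{G_k(a)}{G_{k-1}(a)}-1}.
$$

The vector $g^k$ does not depend on $f$. Summed over $k$, its first term is $O(L^5)\bar\xi_a$. The squares of its second term sum to at most $3\bar\xi_a^2$ for each of the $O(L)$ levels. Hence $\sum_k\|g^k\|^2=O(L^{10})\|\xi\|^2$.

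With the weights $\omega$ of step $k-1$, we have $J_{k-1}'f=\sqrt\omega\,\zeta^-$ and $(I-\Pi_{k-1})\sqrt\omega\,\zeta'=0$. Equations (11) and (12) now give

$$|(Q_{k-1}-P_{k-1})f|\le|J_{k-1}|\,|I-\Pi_{k-1}|\,g^k .$$

Let $e^k$ be the right-hand side plus the concatenation of the inductive bounds for the branches. For a trivial branch $j$, that bound is $\xi_j$ at its release step and zero otherwise.

By (10) and the triangle inequality, each level of the recursion adds $O(L^7)$ to the bound on $(\sum_k\|e^k\|^2)^{1/2}/\|\xi\|$. There are $O(L)$ levels, which proves (b). □
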